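# Strong Model Collapse at Every Depth: A Dimension-Free Formula with Sharp Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Dohmatob, Feng, Subramonian and Kempe (2024) showed that ridge regression on one layer of random projections, trained on real and synthetic data, has limiting test error $B+V+\zeta$, where $\zeta$ causes model collapse. Their theorem requires all dimensions to grow proportionally and gives no rate. We prove a finite-sample version for networks of any depth, with no assumption on the spectrum or on the alignment of the targets. The relative error is at most an absolute constant times
$$\varepsilon=\frac1{n-D}+\sum_{\ell=1}^L\frac1{m_\ell-D},$$
where $n$ is the sample size, $m_1,\dots,m_L$ are the widths and $D$ is the number of effective degrees of freedom. This order cannot be improved, and the formula can fail once depth is comparable to width. The theorem also covers gradient flow, learning-rate schedules and momentum, with the error measured against ridge regression at the matching scale. The proof deletes neurons and samples one at a time from an infinite model.

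## 1 Introduction

A model trained partly on labels produced by another model inherits some of that model's errors. Dohmatob et al. (2024) made this precise in regression: any fixed fraction of synthetic data leaves an error floor that more data does not remove. They called this *strong model collapse*. Their main result (Theorem 2 there) gives the test error of a random projections model, and hence the effect of width on the floor.

That result concerns one layer, a fixed ridge penalty, commuting covariance matrices, and the limit $d\asymp m\asymp n\to\infty$. Scaling laws involve decaying spectra and small errors, so they call for relative error bounds. The effects of depth, learning rate and momentum are listed there as future work.

### 1.1 Main Contributions

We address two questions.

**(Q1)** *How accurate is the decomposition for a finite model, and up to what depth does it survive?*

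**(Q2)** *Does it describe models trained by gradient methods for a finite time?*

***Result #1: A sharp formula at every depth.*** For ridge regression we approximate each of the three terms with relative error $C\varepsilon$ (Theorem 1). The constant $C$ does not depend on the dimension, spectrum, targets, mixing proportion or depth. For equal widths $m\ge2D$, any depth $L=o(m)$ is allowed. Both the rate and this range of depths are optimal (Proposition 2).

***Result #2: Collapse during training.*** The same theorem gives the test error of gradient methods. For gradient flow and gradient descent, the collapse term is again determined up to a relative error of order $\varepsilon$, as long as the fraction of real data does not vanish (Corollary 2). For power-law spectra we obtain a joint scaling law in time, depth, width, sample size and synthetic fraction (Corollary 3).

**Approach.** We start with infinitely many neurons and samples and delete them one at a time. Each deletion changes a resolvent by a rank-one term, whose mean we cancel by moving the regularization parameter. A deletion at width $k$ costs a relative error of order $(k-D)^{-2}$, and these costs sum to at most $\varepsilon$. No constant is lost from one layer to the next.

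### 1.2 Related Work

*Mixed data.* Proportional limits for pooled regression are also given by Yang et al. (2020), Song et al. (2024), and, for one random layer, Moisescu-Pareja and Dohmatob (2026). Wu et al. (2026) prove non-asymptotic equivalents for ridge regression on sources with a common labelling function and commuting covariances. Li and Zou (2026) establish strong model collapse for one-pass SGD, including one sketching layer, through bounds that hold up to constants.

*Dimension-free theory.* For a single source, multiplicative approximations are due to Cheng and Montanari (2024) for ridge regression and to Defilippis et al. (2024) for one random layer. They allow non-Gaussian features and hold with high probability, which our result does not. Their errors involve spectrum-dependent factors. Cheng (2026) studies dimension-free spectral laws and the risk of spectral filters.

*Depth and dynamics.* At fixed depth and for one source, our fixed-point equation and ridge formulas correspond to the replica and free-probability calculations of Zavatone-Veth and Pehlevan (2023) and Atanasov et al. (2024). Rigorous fixed-depth results, including nonlinear layers, appear in Bosch et al. (2023) and Schröder et al. (2024). Training curves for one layer were derived by Bordelon et al. (2024) using mean-field theory, and by Atanasov et al. (2025) using diagrams for products of two resolvents. We use the same two-resolvent viewpoint. The role of $\sum_\ell1/m_\ell$ in random matrix products was identified by Hanin and Nica (2020). We know of no earlier error bound for these risk formulas that is uniform in depth, even without synthetic data.

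*Technique.* Cheng and Montanari (2024) interpolate one sample at a time with a moving penalty. Following resolvents along complex characteristics is standard in random matrix theory (e.g., von Soosten and Warzel, 2019). Huang et al. (2022) control matrix products through uniform smoothness. Our proof draws on all three ideas.

## 2 Theoretical Setup

### 2.1 Data Distributions

We observe $n=n_1+n_2\ge 2$ samples with iid inputs $x_i\sim N(0,\Sigma)$, where $\Sigma$ is any positive-definite $d\times d$ matrix. The first $n_1$ labels are real ($j=1$) and the other $n_2$ are synthetic ($j=2$). A label from source $j$ is $x_i^\top w_j^*$ plus independent centred noise of variance $\sigma_j^2$. Let $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$ collect the data.

The vectors $w_1^*$ and $\delta=w_2^*-w_1^*$ are independent of each other and of everything else. They are centred, with covariances $\Gamma$ and $\Delta$. The matrices $\Sigma,\Gamma,\Delta$ need not commute. Put
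$$p_j=n_j/n,\qquad \sigma^2=p_1\sigma_1^2+p_2\sigma_2^2,\qquad c^2=\operatorname{tr}\Delta\Sigma,\qquad \tilde p=p_2^2+p_1p_2/n .$$

### 2.2 Models and Performance Measure

**Deep random projections.** Let $L\ge0$, $m_0=d$ and $S=S_1\cdots S_L$. The $S_\ell\in\mathbb R^{m_{\ell-1}\times m_\ell}$ are independent with iid $N(0,1/m_\ell)$ entries. The case $L=0$ is the classical linear model. We set $m_{L+1}=n$. The predictor is $x\mapsto x^\top S\widehat v$, where
$$\widehat v=\varphi(\widehat C)\,S^\top X^\top Y/n,\qquad \widehat C=S^\top X^\top XS/n,$$
and the function $\varphi$ encodes the training algorithm. The test error on real data is
$$E_{test}=\mathbb E\,\|\Sigma^{1/2}(S\widehat v-w_1^*)\|^2=B^\star+V^\star+\zeta^\star .$$
The three terms are the exact contributions of $w_1^*$, the noise and $\delta$.

**Definition 1 (Filters).** Fix a scale $\lambda_0>0$. For $\lambda\in\mathbb D=\mathbb C\setminus(-\infty,0]$ let
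$$[\lambda]=\frac{\max(|\lambda|/\lambda_0,\ \lambda_0/|\lambda|)}{\cos(\frac12\arg\lambda)} .$$
A *filter* is a function $\varphi(s)=\int(s+\lambda)^{-1}\mu(d\lambda)$, $s\ge0$, where $\mu$ is a conjugation-symmetric complex measure on $\mathbb D$. We write $\|\mu\|_q=\int[\lambda]^q\,d|\mu|$.

Ridge regression with penalty $\lambda_0$ is the point mass at $\lambda_0$, and $\|\mu\|_q=1$. The algorithms below minimize $\|XSv-Y\|^2/(2n)$ starting from zero.

**Proposition 1.** *Fix $q\in\mathbb N$.*

1. *Gradient flow at time $T$ is a filter with $\lambda_0=1/T$ and $\|\mu\|_q\le C_q$.*
2. *Take any number of gradient steps of sizes $\eta_j>0$, and let $\lambda_0=1/\sum_j\eta_j$. On the event $\Omega=\{\max_j\eta_j\|\widehat C\|_{op}\le1\}$, the output agrees with that of a filter with $\|\mu\|_q\le C_q$. The same holds for constant steps with heavy-ball momentum $\beta\in[0,1)$, with a constant $C_{q,\beta}$.*
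3. *If $\max_j\eta_j\le1/(2\operatorname{tr}\Sigma)$ and $\varepsilon_0:=\sum_{\ell=1}^{L+1}1/m_\ell\le1$, then $\mathbb P(\Omega^c)\le C\varepsilon_0^2$.*

## 3 A Depth-Uniform Bias-Variance Decomposition

### 3.1 Deep Random Projections Model

**Definition 2.** For $\lambda>0$, let $\theta>0$ be the unique solution of
$$\lambda=\theta\prod_{\ell=1}^{L+1}\Big(1-\frac D{m_\ell}\Big),\qquad D=\operatorname{tr}\Sigma(\Sigma+\theta)^{-1}<\min_{1\le\ell\le L+1}m_\ell, \tag{1}$$
and let $\kappa=\lambda/(1-D/n)$. These functions of $\lambda$ extend analytically to $\mathbb D$ (Appendix B.1). Using subscripts for their values at $\lambda_1,\lambda_2\in\mathbb D$, set
$$u=\frac{\kappa_1-\kappa_2}{\lambda_1-\lambda_2}-1,\qquad \omega=\frac{\kappa_1\theta_2-\kappa_2\theta_1}{\kappa_1-\kappa_2},$$
extended by continuity to $\lambda_1=\lambda_2$. With $\mathsf T=(\Sigma+\theta_1)(\Sigma+\theta_2)$, set
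$$\Phi=(\Sigma^2+\omega\Sigma)\mathsf T^{-1},\qquad \Psi=(\theta_1\theta_2+\omega\Sigma)\mathsf T^{-1}.$$
Finally, with all integrals taken against $\mu(d\lambda_1)\mu(d\lambda_2)$, define
$$B=\iint(1+u)\operatorname{tr}\Gamma\Sigma\Psi,\qquad V=\sigma^2\iint u,$$
$$\zeta=\iint\Big(\tilde p\,\operatorname{tr}\Delta\Sigma(\Phi+u\Psi)+p_1p_2c^2u\Big).$$

A bar always denotes evaluation at $\lambda=\lambda_1=\lambda_2=\lambda_0$. Thus $\bar B,\bar V,\bar\zeta$ are the values for ridge regression.

**Theorem 1.** *There are absolute constants $c_*,C,q>0$ such that the following holds. Suppose that*
$$\varepsilon:=\sum_{\ell=1}^{L+1}\frac1{m_\ell-\bar D}\le c_* .$$
*Then every filter with $\|\mu\|_q<\infty$ satisfies*
$$|B^\star-B|\le C\|\mu\|_q^2\,\varepsilon\bar B,\qquad |V^\star-V|\le C\|\mu\|_q^2\,\varepsilon\bar V,\qquad |\zeta^\star-\zeta|\le C\|\mu\|_q^2\,\varepsilon\bar\zeta .$$
*In particular, for ridge regression,*
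$$E_{test}=(1+O(\varepsilon))\,(\bar B+\bar V+\bar\zeta).$$
*If the expectation defining $E_{test}$ is restricted to an event $\Omega$ determined by $(S,X^\top X)$, the bounds hold with $\varepsilon+\mathbb P(\Omega^c)^{1/2}$ in place of $\varepsilon$.*

The last sentence covers the discrete algorithms of Proposition 1. Under the step-size condition in its third part, the error remains of order $\varepsilon$.

**Proposition 2 (Sharpness).** *Fix any $L,m_1,\dots,m_L,n$. Take ridge regression with $d=1$, $\Sigma=\Delta=1$ and $p_2=1$. As $\lambda_0\to\infty$, we have $\varepsilon\to\varepsilon_0$ and*
$$\lim\zeta^\star/\bar\zeta\ \ge\ 1+\frac{\varepsilon_0}{1+\varepsilon_0}.$$

So the order of the error cannot be improved for any architecture. In particular, the formula is not uniformly valid when $L/m$ stays bounded away from zero.

**Special Cases of Theorem 1.** Equation (1) gives $1-\bar D/m_\ell\ge\lambda_0/\bar\theta$ and $\bar\theta\le\lambda_0+\varepsilon_0\operatorname{tr}\Sigma$. Hence
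$$\varepsilon\le\varepsilon_0\,(1+\varepsilon_0\operatorname{tr}\Sigma/\lambda_0).$$
This is $O(1/n)$ in the proportional limit with $L,\lambda_0$ fixed and $\operatorname{tr}\Sigma=O(d)$. The cases $L=0$ and $L=1$ therefore give Theorems 1 and 2 of Dohmatob et al. (2024) with relative error $O(1/n)$.

For $L=1$, their penalty is $\lambda_0m_1/d$ and their $\omega'$ is $(1+\bar u)\bar\omega$. The formulas agree after two misprints in their Theorem 2 are corrected. A factor $1/n$ is missing from $V$, and $p_2\omega'$ should read $p_2^2\omega'$, as their appendix computation gives.

### 3.2 Some Consequences of Theorem 1

**The Role of Depth.** Let $\nu_0=\bar\theta\operatorname{tr}\Sigma(\Sigma+\bar\theta)^{-2}$ and $\varepsilon_{net}=\sum_{\ell=1}^L(m_\ell-\bar D)^{-1}$.

**Corollary 1.** *We have*
$$\bar\omega=\bar\theta\,\frac{\nu_0\varepsilon_{net}}{1+\nu_0\varepsilon_{net}},\qquad \bar u=\frac{\operatorname{tr}\bar\Phi}{n-\operatorname{tr}\bar\Phi}.$$
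*At fixed $\bar\theta$, the terms $\bar B,\bar V,\bar\zeta$ depend on the architecture only through $\varepsilon_{net}$, and each is nondecreasing in it.*

At a given effective penalty, a deep network thus behaves like one layer of width $\bar D+1/\varepsilon_{net}$. Adding a layer can only increase the collapse term.

**Strong Model Collapse During Training.** The next result makes the approximation of $\zeta^\star$ fully multiplicative. Its hypothesis holds with $c_0=1$ for ridge regression and gradient flow, and with $c_0=1/3$ for the gradient descent filter without momentum.

**Corollary 2.** *Suppose $\varepsilon\le c_*$, $p_1>0$, and $s\varphi(s)\ge c_0s/(s+\lambda_0)$ for all $s\ge0$, where $c_0>0$. Then*
$$|\zeta^\star-\zeta|\le\frac{C\|\mu\|_q^2}{c_0^2p_1}\,\varepsilon\,\zeta,\qquad \zeta\ge c_0^2\Big(p_2^2\operatorname{tr}\Delta\Sigma^3(\Sigma+\bar\theta)^{-2}+p_1p_2c^2\bar u\Big).$$

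Each eigendirection with eigenvalue above $\bar\theta$ contributes a fixed fraction of its share of $p_2^2c^2$. Early stopping can therefore avoid the floor only in directions that have not yet been learned.

**Corollary 3 (A scaling law).** *Let $\Sigma$ have eigenvalues $j^{-a}$, $1\le j\le d$, with $a>1$. Let $\Gamma=I$, $\Delta\propto I$, $c^2\le1$, $\sigma^2=1$ and $m_1=\dots=m_L=m$. Run gradient flow for a time $T$ such that $(d/2)^{-a}\le\bar\theta\le1$ and $\bar D\le\min(m,n)/2$. If $L/m+1/n$ is small enough, then*
$$E_{test}=\big(1+O(L/m+1/n)\big)(B+V+\zeta)\asymp\bar D^{1-a}+\frac{\bar D}n+p_2^2c^2,$$
*where $T\asymp\bar D^a(1-\bar D/m)^{-L}$. All constants depend only on $a$.*

The usual power law in $T$ lasts until $\bar D$ is of order $m/L$. After that, the time needed grows exponentially in $L\bar D/m$. The floor has order $p_2^2c^2$ at every depth.

## 4 Discussion

The decomposition behind strong model collapse holds at finite size, for every spectrum, throughout the range in which depth is small relative to width.

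The result has limits. Inputs are Gaussian with a covariance shared by both sources, hidden layers are linear and untrained, and we treat the expected error. The condition $\varepsilon\le c_*$ excludes exact interpolation, where $\bar D$ reaches the smallest of the widths and the sample size. For filters other than ridge, the error in the bias is measured against the ridge bias, which can be much larger for very smooth targets. Nonlinear activations and the regime $L\asymp m$ are not treated here.

# Appendix

**Conventions.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. The pairing $\langle U,W\rangle=\operatorname{tr}U^\top W$ is bilinear, without conjugation.

The symbol $\lesssim$ hides a factor $C_p[\lambda]^{C_p}$, or $C_p([\lambda_1][\lambda_2])^{C_p}$ when two parameters are present. Each $L^p$ estimate is asserted for every $p\ge2$, provided $\varepsilon$ is below a constant depending only on $p$. Proofs use earlier estimates at higher orders through Hölder's inequality. Theorem 1 needs finitely many orders, so its constants are absolute.

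## A Raw Bias-Variance Decomposition

Let $Z=X\Sigma^{-1/2}$ and $K=\Sigma^{1/2}SS^\top\Sigma^{1/2}$. Then $\Sigma^{1/2}S\widehat v=\mathsf HY$, where
$$\mathsf H=\int\mathsf H_\lambda\,\mu(d\lambda),\qquad \mathsf H_\lambda=KZ^\top(ZKZ^\top+n\lambda)^{-1}.$$
Put $y_\Gamma=\Sigma^{1/2}w_1^*$ and $y_\Delta=\Sigma^{1/2}\delta$.

**Lemma 1.** *We have $B^\star=\mathbb E\|\mathsf HZy_\Gamma-y_\Gamma\|^2$, $V^\star=\sigma^2\mathbb E\|\mathsf H\|^2$, and*
$$\zeta^\star=\mathbb E\big[\alpha_n\|\mathsf HZy_\Delta\|^2+\beta_n\|Zy_\Delta\|^2\|\mathsf H\|^2\big],$$
$$\alpha_n=p_2^2+\frac{(n-2)p_1p_2}{(n-1)(n+2)},\qquad \beta_n=\frac{np_1p_2}{(n-1)(n+2)} .$$
*The identities persist if all expectations are restricted to an event determined by $(S,X^\top X)$.*

*Proof.* The formula for $B^\star$ is immediate. Replace $Z$ by $\mathsf OZ$ with $\mathsf O$ Haar orthogonal. This preserves the law of $Z$ and the matrix $Z^\top Z$, and it replaces $\mathsf H$ by $\mathsf H\mathsf O^\top$. The noise covariance averages to $\sigma^2I$, which gives $V^\star$.

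The contribution of $\delta$ becomes $\|\mathsf H\mathsf PZy_\Delta\|^2$, with $\mathsf P$ an independent uniform projection of rank $n_2$. By invariance, a unit vector $e$ satisfies $\mathbb E\,\mathsf Pee^\top\mathsf P=\alpha_nee^\top+\beta_nI$ for some constants. Taking the trace gives $\alpha_n+n\beta_n=p_2$. The second moment of $e^\top\mathsf Pe\sim\mathrm{Beta}(n_2/2,n_1/2)$ gives $\alpha_n+\beta_n=p_2^2+2p_1p_2/(n+2)$. Solving these two equations finishes the proof. ∎

## B Deterministic Equivalents

Fix $y\in\mathbb R^d$ and $y^\circ\in\{0,y\}$. Put
$$\mathsf d=\operatorname{tr}\Phi,\qquad \mathsf b=y^\top\Psi y,\qquad \mathsf C_{net}=\begin{cases}y^\top\Phi y,&y^\circ=0,\\ \mathsf b,&y^\circ=y,\end{cases}\qquad \mathsf C=\mathsf C_{net}+u\mathsf b .$$

**Proposition 3.** *Let $\xi_j=\mathsf H_{\lambda_j}Zy-y^\circ$ and $\mathcal J=\langle\mathsf H_{\lambda_1},\mathsf H_{\lambda_2}\rangle$. Then $\|\xi_j\|_p\lesssim\bar{\mathsf C}^{1/2}$, $\|\mathcal J\|_p\lesssim\bar u$, and*
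$$|\mathbb E\langle\xi_1,\xi_2\rangle-\mathsf C|\lesssim\varepsilon\bar{\mathsf C},\qquad |\mathbb E\mathcal J-u|\lesssim\varepsilon\bar u,\qquad \big|\tfrac1n\mathbb E\|Zy\|^2\mathcal J-\|y\|^2u\big|\lesssim\varepsilon\|y\|^2\bar u .$$

The rest of Appendix B proves this. By continuity we may assume $\lambda_1\ne\lambda_2$.

### B.1 Characteristics

A *complete Bernstein function* (CBF) is a nonzero function
$$f(\lambda)=b\lambda+\int_{[0,\infty)}\frac{\lambda}{s+\lambda}\,\rho(ds),\qquad b\ge0,\ \rho\ge0 .$$
Equivalently, $f$ is analytic on $\mathbb D$, positive on $(0,\infty)$, and has $\operatorname{Im}f\ge0$ on the upper half-plane (Schilling et al., 2012, Theorem 6.2). Sums and compositions of CBFs are CBFs.

Every term of the representation has argument between $0$ and $\phi=\arg\lambda$, and hence so does $f(\lambda)$. Together with $\cos(\phi/2)(s+|\lambda|)\le|s+\lambda|\le s+|\lambda|$, this gives
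$$[\lambda]^{-1}\le\frac{|f(\lambda)|}{f(\lambda_0)}\le[\lambda],\qquad \Big|\frac{f(\lambda_1)-f(\lambda_2)}{\lambda_1-\lambda_2}\Big|\le[\lambda_1][\lambda_2]\,\partial f(\lambda_0). \tag{2}$$

We use the following form of the Marchenko–Pastur equation (Silverstein and Bai, 1995). Let $\rho$ be a compactly supported finite positive measure on $[0,\infty)$, and let $m>0$. There is a compactly supported probability measure $\pi$ on $[0,\infty)$ such that $f(z)=(\int(s+z)^{-1}\pi(ds))^{-1}$ satisfies
$$z=f(z)\Big(1-\frac1m\int\frac s{s+f(z)}\rho(ds)\Big),\qquad z\in\mathbb D .$$
This $f$ is a CBF, and $\int\frac s{s+f(z)}\rho(ds)=m\int\frac s{s+z}\pi(ds)$.

Apply this successively with $m=m_1,\dots,m_{L+1}$. Start from the eigenvalue counting measure of $\Sigma$, and replace $\rho$ by $m\pi$ each time. Composing the resulting functions gives $\kappa^{(0)}=\theta,\dots,\kappa^{(L)}=\kappa,\ \kappa^{(L+1)}=\lambda$ with
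$$\kappa^{(\ell)}=\kappa^{(\ell-1)}(1-D/m_\ell),$$
each a CBF of every later one. This solves (1) and extends it to $\mathbb D$. For $\lambda>0$ the solution is unique because the right side of (1) increases with $\theta$.

Let $H=\Sigma(\Sigma+\theta)^{-1}$. Direct calculation gives
$$\Phi=\frac{\kappa_1H_1-\kappa_2H_2}{\kappa_1-\kappa_2},\qquad 1+u=\frac n{n-\mathsf d},\qquad \omega=\int\frac{\kappa_1\kappa_2\,\rho(ds)}{(s+\kappa_1)(s+\kappa_2)}, \tag{3}$$
where $\rho$ represents $\theta$ as a CBF of $\kappa$. By (2), each of $\omega,\mathsf d,\mathsf b,(n-\mathsf d)^{-1},u,\mathsf C$ is in modulus $\lesssim$ its barred value. Also $0\le\bar\omega\le\bar\theta$, so $\bar{\mathsf d}\le\bar D$ and $(n-\bar{\mathsf d})^{-1}\le\varepsilon$.

**Times.** A *time* is a pair $t=(\ell,k)$ with $1\le\ell\le L+1$ and $k\ge m_\ell$. The stages $\ell$ are run in increasing order, and within a stage $k$ decreases from $\infty$ to $m_\ell$. Stages $\ell\le L$ form the *network phase*, and stage $L+1$ is the *data phase*. A prime denotes the value after the step $k\to k-1$. Define
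$$N_\lambda=k-D,\qquad N=k-\bar D,\qquad z=z_t=\kappa^{(\ell-1)}N_\lambda,\qquad\text{so that}\quad z'=z(1-1/N_\lambda).$$
We abbreviate $N_j=N_{\lambda_j}$ and $z_j=z_t(\lambda_j)$. Since $z_t=(k-m_\ell)\kappa^{(\ell-1)}+m_\ell\kappa^{(\ell)}$, it is a CBF of $\lambda$. At the final time $z_t=n\lambda$.

For the *truncated* list of widths $(m_1,\dots,m_{\ell-1},k)$, the quantity $z_t/k$ plays the role of $\lambda$, with the same $\theta$. This holds on the positive axis by uniqueness and on $\mathbb D$ by analyticity. Hence $\theta$, $\kappa^{(\ell-1)}$ and all earlier $z_i$ are CBFs of $z_t$, and
$$N_\lambda=\int\frac{z_t}{s+z_t}\,\rho_t(ds)$$
for a positive measure $\rho_t$. As $z_t$ determines $\lambda$, we have $z_1\ne z_2$.

Let $\varepsilon_t=N^{-1}+\sum_{j<\ell}(m_j-\bar D)^{-1}\le\varepsilon$. The sum of $N^{-2}$ over the steps before $t$ is at most $\varepsilon_t$. Differentiating $\log z_t$ with respect to $D$ gives
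$$\nu_t:=\int\frac{s\bar z_t}{(s+\bar z_t)^2}\rho_t(ds)=\frac1{1/\nu_0+\varepsilon_t}\le\frac1{\varepsilon_t}\le N .$$
Put $a_t=\nu_t/\bar z_t$. For $i$ before $t$ we have $\partial z_i/\partial z_t=a_t/a_i$ at $\lambda_0$, so (2) gives
$$\Big|\frac{z_i(\lambda_1)-z_i(\lambda_2)}{z_t(\lambda_1)-z_t(\lambda_2)}\Big|\lesssim\frac{a_t}{a_i}. \tag{4}$$
Finally,
$$z_1'-z_2'=(1-\gamma)(z_1-z_2),\qquad \gamma=\frac{z_1N_2-z_2N_1}{N_1N_2(z_1-z_2)},\qquad|\gamma|\lesssim\frac1N . \tag{5}$$
The bound holds because $\gamma N_1N_2=\int\frac{z_1z_2}{(s+z_1)(s+z_2)}\rho_t(ds)$.

**Cauchy estimates.** An estimate at time $t$ can be applied to the truncated list. It then holds for every value $z\in\mathbb D$ of $z_t$, with $[z]$ measured relative to $\bar z_t$. Suppose this gives $\|f(z)\|_p\lesssim b$ for a random analytic function $f$. Then the same bound holds for
$$z\,\partial f,\qquad z^2\partial^2f,\qquad \bar z_t\,\frac{f(z_1)-f(z_2)}{z_1-z_2}.$$
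For the derivatives, use Cauchy's formula on discs of radius a small constant times $\bar z_t/[z]^2$. For the quotient, either $|z_1-z_2|$ exceeds such a radius, or we integrate $\partial f$ along the segment.

### B.2 The Deletion Chain

For each stage take an independent infinite standard Gaussian array with $d$ columns, and let $G_{\ell,k}$ be its first $k$ rows. Set $K_0=\Sigma$ and
$$K_\ell=K_{\ell-1}^{1/2}\,G_{\ell,m_\ell}^\top G_{\ell,m_\ell}\,K_{\ell-1}^{1/2}/m_\ell .$$
Then $(K_L,G_{L+1,n})$ has the law of $(K,Z)$, and we identify the two. At time $t=(\ell,k)$ put
$$G=G_{\ell,k},\qquad M=GK_{\ell-1}G^\top,\qquad R(z)=(M+z)^{-1},\qquad R_j=R(z_j).$$
In the network phase let $P=Q=GK_{\ell-1}^{1/2}$. In the data phase let $P=GK$ and $Q=G$. For $W\in\{P,Qy\}$ we track
$$\widehat H_t=P^\top R(z_t)Q,\qquad x_t=N_\lambda-\operatorname{tr}z_tR(z_t),$$
$$\mathcal J_t(W)=\langle R_1W,R_2W\rangle,\qquad J_t(W)=\|R(\bar z_t)W\|^2 .$$
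At the final time, $\widehat H_t=\mathsf H_\lambda Z$ and $\mathcal J_t(P)=\mathcal J$.

We also use a random real characteristic $\hat z_t>0$, defined by $\operatorname{tr}\hat z_tR(\hat z_t)=N$. It exists because $0<\bar D<\operatorname{rank}M$ almost surely. Put
$$\hat\nu_t=\hat z_t\operatorname{tr}MR(\hat z_t)^2,\qquad \Lambda_t=\max(\hat z_t/\bar z_t,\ \bar z_t/\hat z_t).$$

**One step.** Let $\mathbb E_t$ denote conditioning on the earlier stages and on the Gram matrices $G_{\ell,j}^\top G_{\ell,j}$, $j\ge k$. All tracked quantities are measurable for this conditioning, and the conditional law of $G$ is invariant under left rotations.

We may therefore fix $G$ and describe the step as $G'=\Pi G$. Here the rows of $\Pi$ form an orthonormal basis of $g^\perp$, for an independent $g\sim N(0,I_k)$. By the Schur complement formula,
$$R^\flat(z):=\Pi^\top(M'+z)^{-1}\Pi=R(z)-\frac{R(z)gg^\top R(z)}{g^\top R(z)g}. \tag{6}$$
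In particular, with $r=zR(z)$,
$$\operatorname{tr}zR^\flat(z)=\operatorname{tr}r-1+\psi(z),\qquad \psi(z)=\frac{g^\top(r-r^2)g}{g^\top rg}. \tag{7}$$

**Junctions.** As $k\to\infty$, the extreme eigenvalues of $G^\top G/k$ and their inverses tend to $1$ in every $L^p$. Consequently $\widehat H_t$, $x_t$, $(\hat z_t/\bar z_t)^{\pm1}$ and $\hat\nu_t/\nu_t$ converge in $L^p$ to their values at the end of the previous stage. For $\ell=1$ the limits are $H,0,1,1$. Between network stages the same is true of $(z_1-z_2)\mathcal J_t(W)$ and $\hat z_t\|R(\hat z_t)W\|^2$.

The network phase ends with $\widehat H=K(K+\kappa)^{-1}$. For this matrix put
$$\hat{\mathsf d}=\operatorname{tr}\widehat H_1\widehat H_2,\qquad \hat{\mathsf b}=\langle y-\widehat H_1y,\ y-\widehat H_2y\rangle .$$
In the data phase $z_1-z_2=(\kappa_1-\kappa_2)(k-\mathsf d)$, and as $k\to\infty$,
$$k\mathcal J_t(P)\to\hat{\mathsf d},\qquad k\mathcal J_t(Qy)\to\hat{\mathsf b}/(\kappa_1\kappa_2)\qquad\text{in }L^p . \tag{8}$$

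In each recursion below, we start every stage at a finite $k_*$ and then let $k_*\to\infty$ with all else fixed. The finitely many junction errors vanish, and we omit them.

**Two standard tools.** For random vectors and $p\ge2$, uniform smoothness (Ricard and Xu, 2016) states that
$$\|Y'\|_p^2\le\|\mathbb E_tY'\|_p^2+(p-1)\|Y'-\mathbb E_tY'\|_p^2 . \tag{9}$$
So the total change of an adapted process has $L^p$ norm at most
$$\sum_t\|\mathbb E_t(Y'-Y)\|_p+C_p\Big(\sum_t\|Y'-Y\|_p^2\Big)^{1/2}. \tag{10}$$

Next, Gaussian quadratic forms satisfy $\|g^\top Ag-\operatorname{tr}A\|_p\le C_p\|A\|$. If $0\preceq r\preceq I$ and $\operatorname{tr}r=N$, concavity of the logarithm gives $\mathbb Ee^{-sg^\top rg}\le(1+2s)^{-N/2}$. Hence $\|1/g^\top rg\|_p\le C_p/N$ for $N\ge4p$. Expanding the denominator around its mean gives, for $j\in\{1,2\}$,
$$\Big|\mathbb E\frac{\prod_{i\le j}g^\top A_ig}{(g^\top rg)^j}-\frac{\mathbb E\prod_{i\le j}g^\top A_ig}{(\operatorname{tr}r)^j}\Big|\le\frac{C\prod_{i\le j}\|A_i\|_*}{N^{j+1}} . \tag{11}$$
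Indeed, in the first-order term Wick's formula puts $r$ inside a trace with some $A_i$. The second-order remainder has relative size $1/N$.

### B.3 Bounds on the Positive Axis

**Lemma 2.**

1. *At every time, $\|\Lambda_t-1\|_p+\|\hat\nu_t/\nu_t-1\|_p\le C_p\sqrt{\varepsilon_t}$.*
2. *If $i$ precedes $t$ in the same phase, then $\|J_t(W)\|_p/a_t\le C_p\|J_i(W)\|_{4p}/a_i$.*

*Proof.* In this proof $z=\hat z_t$ and $r=zR(z)$, so $\operatorname{tr}r=N$ and $\operatorname{tr}r^2=N-\hat\nu$. The symbol $O(b)$ means conditional $L^p$ norm at most $C_pb$.

Call a factor $F$ *regular with drift $a$* if $F-1=O(1/N)$ and $\mathbb E_tF=1+a+O(N^{-2})$. Drifts add under multiplication. If also $1/F=O(1)$, then $1/F$ is regular with drift $-a$.

**Step 1: $w=\hat z'/\hat z$ is regular with drift $-1/N$, and $1/w=O(1)$.**

By (7) and $0\le\psi\le1$, we have $w\le1$. Fix $\varsigma\in(0,1)$ and work in an eigenbasis of $M$. Let $r_j$ and $\tilde r_j$ be the eigenvalues of $r$ and $\varsigma zR(\varsigma z)$. Put $b_j=r_j-\tilde r_j\ge0$ and $b=\sum_jb_j>0$.

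By (7), the event $\{w<\varsigma\}$ equals $\{\psi(\varsigma z)>b\}$, which is empty unless $b<1$. Since $\tilde r_j-\tilde r_j^2=b_j(\tilde r_j+\frac\varsigma{1-\varsigma})$, the event reads
$$\frac{\sum_jg_j^2\,b_j/b}{\sum_jg_j^2\,\tilde r_j(1-b_j/b)}>\frac1\varsigma-1 .$$
The weights in the numerator sum to one. Those in the denominator lie in $[0,1]$ and sum to at least $N-2$. Markov's inequality gives $\mathbb P_t(1/w-1>h)\le C_p(Nh)^{-p-1}$ for all $h>0$. Thus $1/w-1=O(1/N)$.

Now use the equation $N-\operatorname{tr}wzR(wz)=\psi(wz)$. Its left side lies between $(1-w)\hat\nu$ and $(1-w)\hat\nu/w$. Its right side lies between $w\psi(z)$ and $\psi(z)/w^2$. Hence $1-w=\psi(z)/\hat\nu+O(N^{-2})$, and (11) gives the drift.

**Step 2: for any fixed $W\neq0$, the ratio $\hat z'\|R^\flat(\hat z')W\|^2/(z\|R(z)W\|^2)$ is regular with drift $-\hat\nu/N^2$.**

Normalize $v=R(z)W$ so that $\|v\|=1$. Put $\mathcal Q=g^\top rg$ and
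$$v^\flat=R^\flat(z)W=v-rgg^\top v/\mathcal Q,\qquad r^\flat=zR^\flat(z)=r-rgg^\top r/\mathcal Q .$$
Then
$$\|v^\flat\|^2=1-\frac{2g^\top vv^\top rg}{\mathcal Q}+\frac{\|g^\top v\|^2\,g^\top r^2g}{\mathcal Q^2}.$$
By (11), this is regular with drift $-2\langle v,rv\rangle/N+(N-\hat\nu)/N^2$. Expanding in the same way gives $\langle v^\flat,r^\flat v^\flat\rangle=\langle v,rv\rangle+O(1/N)$.

Since $R^\flat(wz)W=(I-(1-w)r^\flat)^{-1}v^\flat$ and $0\preceq r^\flat\preceq I$,
$$0\le\|R^\flat(wz)W\|^2-\|v^\flat\|^2-2(1-w)\langle v^\flat,r^\flat v^\flat\rangle\le3(1/w-1)^2\|v^\flat\|^2 .$$
So $\|R^\flat(wz)W\|^2$ is regular with drift $(N-\hat\nu)/N^2$. Multiplying by $w$ proves the claim. For $W=M^{1/2}$ the ratio is $\hat\nu'/\hat\nu$.

**Step 3: part 1.**

Let $Y$ be $\hat z/\bar z$, $\bar z/\hat z$ or $\hat\nu/\nu$. In the first two cases $Y'/Y$ is regular with drift zero. In the third, $\nu/\nu'=1+\nu/(N(N-1))$, so the drift is $(\nu-\hat\nu)/N^2$. Therefore
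$$\mathbb E_tY'-1=(Y-1)(1-\hat\nu/N^2)+O(Y/N^2),\qquad 0\le\hat\nu\le N .$$
In all three cases $|\mathbb E_tY'-1|\le|Y-1|+CY/N^2$ and $Y'-Y=O(Y/N)$. By (9), the quantity $1+\|Y-1\|_p^2$ grows by a factor at most $1+C_p/N^2$ per step. It starts at $1$, so $\|Y-1\|_p^2\le e^{C_p\varepsilon_t}-1$.

**Step 4: part 2.**

The factor $(\hat\nu'+2)/(\hat\nu+2)$ is regular with drift $-\hat\nu/N^2$, because $\hat\nu^2/(\hat\nu+2)=\hat\nu+O(1)$. From $0\preceq r^\flat\preceq r$ and $\operatorname{tr}(r-r^\flat)\le1$ we get $\hat\nu'\ge w(\hat\nu-1)$. So this factor is at least $w/2$.

It follows that $Y=\hat z\|R(\hat z)W\|^2/(\hat\nu+2)$ evolves by regular factors with drift zero. By (9), $\|Y_t\|_{2p}\le C_p\|Y_i\|_{2p}$.

It remains to compare $Y$ with $J/a$. The quantities $\hat z\|R(\hat z)W\|^2$ and $\bar zJ(W)$ differ by a factor at most $\Lambda$. The ratio $(\hat\nu+2)/(\nu+2)$ and its inverse have bounded moments. For the inverse, use $\nu_i\le1/\varepsilon_i$ and $\mathbb P(\hat\nu_i<\nu_i/2)\le C_p\varepsilon_i^p$. Finally,
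$$\frac{\nu_t+2}{\nu_i+2}\le(1+2\varepsilon)\frac{\nu_t}{\nu_i}.$$
Hölder's inequality now gives part 2. ∎

From here on, $O(b)$ means conditional $L^p$ norm at most $\Theta b$, where $\Theta$ is known at time $t$ and $\|\Theta\|_p\lesssim1$. Powers of $\Lambda_t$ and $\hat\nu_t/\nu_t$ may be absorbed in $\Theta$.

Write $R=R(z)$, $r=zR$ and $r_+=z'R(z')$, now with $z=z_t(\lambda)$. Both $g^\top zR(z)g$ and $\operatorname{tr}zR(z)$ are CBFs of $z$. By (2) they are comparable in modulus to their values at $\hat z_t$, up to powers of $\Lambda_t[\lambda]$. Thus the Gaussian bounds, including (11), hold for $r$ and $r_+$ in this $O(\cdot)$ sense. We also use
$$E:=(M+z)(M+z')^{-1}=(I-r/N_\lambda)^{-1}=I+r/N_\lambda+O(N^{-2}),$$
where the error is in operator norm.

### B.4 Rigidity of the Degrees of Freedom

**Lemma 3.** *At every time, $\|x_t\|_p\lesssim1$.*

*Proof.* Compare $N_\lambda$ with $N$, and $\operatorname{tr}r$ with $\operatorname{tr}\hat zR(\hat z)=N$, using (2). This gives the crude bound
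$$\|x_t\|_p\lesssim\nu_t\le1/\varepsilon_t . \tag{12}$$
By truncation it suffices to treat the final time, and by symmetry we take $\operatorname{Im}\lambda\ge0$. We may assume that $\varepsilon[\lambda]^{C'}\le1/C'$ for a large constant $C'=C'_p$, since otherwise (12) suffices.

By (7), $x'=x+\operatorname{tr}(r-r_+)-\psi(z')$. We have $\|r-r^2\|_*=O(\nu_t)$ and
$$r-r_+=(r-r^2)E/N_\lambda,\qquad r_+-r_+^2=(1-1/N_\lambda)(r-r^2)E^2 .$$
Put $\tau_t=\nu_t/N^2\le\varepsilon$. Using (11) and $\operatorname{tr}r=N_\lambda-x$, we obtain
$$\mathbb E_tx'=(1-\alpha)x+O(\tau_t),\qquad x'-\mathbb E_tx'=O(\sqrt{\tau_t}),\qquad \alpha=\frac{\operatorname{tr}(r-r^2)}{N_\lambda\operatorname{tr}r}. \tag{13}$$
The fluctuation bound uses $\|r_+-r_+^2\|^2=O(\nu_t)$ and $\nu_t\le N$.

Let $\mathcal G_t=\{\Lambda_t\le2,\ \frac12\le\hat\nu_t/\nu_t\le2\}$. Lemma 2 gives $\mathbb P(\mathcal G_t^c)\le C_p\varepsilon_t^{2p}$. By (12) and Hölder's inequality, (13) remains true if we redefine $\alpha=\tau_t$ outside $\mathcal G_t$. We do so.

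The angle $\phi=\arg z_t$ is nondecreasing in time. We split the chain according to its size.

**Steps with $\phi\le\pi/8$.** The eigenvalues of $r-r^2$ have arguments in $[-\phi,\phi]$, while $N_\lambda$ and $\operatorname{tr}r$ have arguments in $[0,\phi]$. Hence $|\arg\alpha|\le3\pi/8$ and $\tau_t\lesssim|\alpha|\lesssim\tau_t$. Since $|\alpha|$ is small, (9) gives, for a deterministic $1\le\beta\lesssim1$,
$$\|x'\|_p^2\le\big((1-\tau_t/\beta)\|x\|_p+\beta\tau_t\big)^2+\beta\tau_t .$$
This recursion preserves the bound $\|x\|_p\le2\beta^2$.

**Steps with $\phi>\pi/8$.** Here $\sin\phi\gtrsim1$, and
$$\phi'-\phi=\arg\Big(1-\frac1{N_\lambda}\Big)\ge\frac{\operatorname{Im}N_\lambda}{2|N_\lambda|^2},\qquad \operatorname{Im}N_\lambda=\sin\phi\int\frac{s|z|}{|s+z|^2}\rho_t(ds)\gtrsim\nu_t .$$
So the sum of $\tau_t$ over these steps is $\lesssim1$.

On this part of the chain, stop $x$ when $|x|$ first exceeds $\varepsilon^{-1/2}$. Before stopping, $|\operatorname{tr}r|\ge|N_\lambda|/2$. Also $\sin\phi\,|\operatorname{tr}(r-r^2)|\le\operatorname{Im}\operatorname{tr}r$, as one checks eigenvalue by eigenvalue. Thus $|1-\alpha|\le1+\alpha_t^*$, where
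$$\alpha_t^*=\frac{4(\phi'-\phi)}{\sin\phi}+\frac{2\varepsilon^{-1/2}}{|N_\lambda|^2\sin\phi}.$$
These numbers are deterministic, and
$$\sum_t\alpha_t^*\le C\int_{\pi/8}^{\arg\lambda}\frac{d\phi}{\pi-\phi}+C[\lambda]^3\sqrt\varepsilon\le C\log(2[\lambda]).$$
Hence $\prod_t(1+\alpha_t^*)\lesssim1$. By (9) and (13), the stopped process has $L^{4p}$ norm $\lesssim1$ at the final time. The probability of stopping is therefore $\lesssim\varepsilon^{2p}$. On that event, (12) at order $2p$ and Hölder's inequality finish the proof. ∎

Powers of $1+|x_t|$ may now also be absorbed in $O(\cdot)$. The resolvent identity, (3), (5) and the Cauchy estimates for $x$ give
$$z_1z_2\operatorname{tr}R_1R_2=\gamma N_1N_2+O(1),\qquad \|\hat{\mathsf d}-\mathsf d\|_p\lesssim1 . \tag{14}$$

### B.5 One Step of the Resolvent

Let $\dot R=R^\flat(z')-R(z)$.

**Lemma 4.** *Let $U,W$ be matrices with $k$ rows, fixed at time $t$, and put $h=\bar z\sqrt{J(U)J(W)}/N$.*

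1. *We have $U^\top\dot RW=O(h)$.*
2. *There are scalars $c_1,c_2=O(N^{-2})$ such that*
$$\mathbb E_tU^\top\dot RW=U^\top(c_1zR^2+c_2z^2R^3)W+O(hN^{-3/2}).$$
*In particular this mean is $O(h/N)$.*
3. *With $A=U^\top R_1R_2W$,*
$$\mathbb E_t\langle U^\top\dot R_1W,U^\top\dot R_2W\rangle=\frac{z_1z_2}{N_1N_2}\big(\mathcal J(U)\mathcal J(W)+\langle A,A\rangle\big)+O(h^2/N).$$
4. *The scalar $\langle R_1W,\dot R_2W\rangle$ is $O(J(W)/N)$, and its conditional mean is $O(J(W)/N^2)$.*

*Proof.* By (6) and the resolvent identity,
$$\dot R=\frac z{N_\lambda}R\,\Xi R,\qquad \Xi=E-\chi Egg^\top E,\qquad \chi=\frac{N_\lambda-1}{g^\top r_+g}.$$
Lemma 3 gives $\operatorname{tr}r_+=N_\lambda-1+O(1)$. So $\chi=1+O(N^{-1/2})$ and $\mathbb E_t\chi=1+O(1/N)$. Part 1 follows.

By sign symmetry, $\mathbb E_t\Xi$ is diagonal in an eigenbasis of $M$. Gaussian integration by parts gives
$$\mathbb E_t\chi g_j^2=\mathbb E_t\chi-\frac{2(r_+)_j}{N_\lambda-1}\mathbb E_t\chi^2g_j^2=\mathbb E_t\chi-\frac{2r_j}{N_\lambda}+O(N^{-3/2}),$$
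uniformly in $j$. Hence
$$\mathbb E_t\Xi=(1-\mathbb E_t\chi)I+r/N_\lambda+O(N^{-3/2})$$
in operator norm, which is part 2. Part 4 follows too, because its scalar equals $N_2^{-1}\operatorname{tr}\Xi_2A_0$ for a matrix with $\|A_0\|_*\lesssim J(W)$.

For part 3, put $A_1=R_1UU^\top R_2$ and $A_2=R_2WW^\top R_1$. We need $\mathbb E_t\operatorname{tr}\Xi_1A_1\Xi_2A_2$. By (11), replacing each $E$ by $I$ and each $\chi$ by $1$ changes it by $O(\|A_1\|_*\|A_2\|_*/N)$. Wick's formula then gives
$$\mathbb E\operatorname{tr}(I-gg^\top)A_1(I-gg^\top)A_2=\operatorname{tr}A_1\operatorname{tr}A_2+\operatorname{tr}A_1^\top A_2,$$
which is the stated expression. ∎

**Lemma 5.** *Fix a phase and $W\in\{P,Qy\}$. Suppose $\|J_t(W)\|_p\le C_pb\,a_t$ throughout the phase, for a constant $b$. Let $\hat\jmath$ be the limit of $(z_1-z_2)\mathcal J_t(W)$ at the start of the phase. Then*
$$\mathcal J_t(W)=\frac{\hat\jmath}{z_1-z_2}+e_t,\qquad \|e_t\|_p\lesssim\sqrt\varepsilon\,b\,a_t,\qquad\|\mathbb E^\circ e_t\|_p\lesssim\varepsilon\,b\,a_t .$$
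*Here $\mathbb E^\circ$ is the expectation in the network phase, and the expectation given the network in the data phase.*

*Proof.* Expand $\mathcal J'=\langle(R_1+\dot R_1)W,(R_2+\dot R_2)W\rangle$ and apply Lemma 4 with $U=I$. In that case $h^2=O(J/N)$ and $z_1z_2\langle A,A\rangle=O(J)$. With (14) we get
$$\mathcal J'-\mathcal J=O(J/N),\qquad \mathbb E_t\mathcal J'=(1+\gamma)\mathcal J+O(J/N^2).$$
So $(1-\gamma)\mathcal J'-\mathcal J$ is $O(J/N)$, with conditional mean $O(J/N^2)$. Multiply this expression at step $i$ by the quotient in (4). By (5), the sum over $i$ telescopes to $e_t$. Now apply (4) and (10). ∎

### B.6 Proof of Proposition 3

Put $\xi_t=\widehat H_ty-y^\circ$. Its increment is $P^\top\dot RQy$, and its initial value is $Hy-y^\circ$.

**Step 1: deterministic sums.** Define $\mathsf J_t^P,\mathsf J_t^Q$ in the network phase by
$$\mathsf J_t^P=\frac{D_2-D_1}{z_1-z_2},\qquad \mathsf J_t^Q=\frac{y^\top(H_2-H_1)y}{z_1-z_2},$$
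and in the data phase by
$$\mathsf J_t^P=\frac{\mathsf d}{k-\mathsf d},\qquad \mathsf J_t^Q=\frac{\mathsf b}{\kappa_1\kappa_2(k-\mathsf d)} .$$
By (2), $|\mathsf J_t|\lesssim\bar{\mathsf J}_t$. Within a phase, each $\bar{\mathsf J}_t$ is a constant multiple of $a_t$, and within a stage it is nondecreasing. Let
$$\mathsf m_t=\frac{z_1z_2}{N_1N_2}\,\mathsf J_t^P\,(\mathsf J_t^Q)' .$$
We claim that
$$\sum_{\text{network}}\mathsf m_t=\omega\,y^\top\Sigma\mathsf T^{-1}y,\qquad \sum_{\text{data}}\mathsf m_t=u\,\mathsf b . \tag{15}$$
The second sum is $\sum_{k>n}\mathsf d\mathsf b/((k-\mathsf d)(k-1-\mathsf d))$, which telescopes.

For the first, fix a stage and write $\kappa^-=\kappa^{(\ell-1)}$ and $\kappa^+=\kappa^{(\ell)}$. Each step subtracts $\kappa_1^--\kappa_2^-$ from $z_1-z_2$. Therefore
$$\sum_{k>m_\ell}\frac{\kappa_1^-\kappa_2^-(D_2-D_1)}{(z_1-z_2)(z_1'-z_2')}=\frac{\kappa_1^-\kappa_2^-(D_2-D_1)}{m_\ell(\kappa_1^--\kappa_2^-)(\kappa_1^+-\kappa_2^+)}=\frac{\kappa_2^-}{\kappa_1^--\kappa_2^-}-\frac{\kappa_2^+}{\kappa_1^+-\kappa_2^+}.$$
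Summing over $\ell\le L$ gives $\omega/(\theta_1-\theta_2)$. Since $H_2-H_1=(\theta_1-\theta_2)\Sigma\mathsf T^{-1}$, (15) follows.

Thus $\mathsf C_{net}$ is $\langle H_1y-y^\circ,H_2y-y^\circ\rangle$ plus the first sum in (15). Adding the second sum gives $\mathsf C$.

**Step 2: moments.** At the start of the network phase, $J_t(P)/\bar{\mathsf J}_t^P$ and $J_t(Qy)/\bar{\mathsf J}_t^Q$ tend to $1$ in $L^p$. By Lemma 2, throughout this phase,
$$\|J_t(P)\|_p\le C_p\bar{\mathsf J}_t^P,\qquad\|J_t(Qy)\|_p\le C_p\bar{\mathsf J}_t^Q . \tag{16}$$
So Lemma 4 with $(U,W)=(P,Qy)$ has $\|h\|_p\le C_p\bar{\mathsf m}_t^{1/2}$. By (10) and Cauchy–Schwarz, the total change of $\xi$ has $L^p$ norm $\lesssim(\sum\bar{\mathsf m}_t)^{1/2}$. Also $\|Hy-y^\circ\|\lesssim\|\bar Hy-y^\circ\|$ by (2). Hence $\|\xi_t\|_p\lesssim\bar{\mathsf C}_{net}^{1/2}$ in the network phase.

Taking $y^\circ=y$ gives $\|\hat{\mathsf b}\|_p\lesssim\bar{\mathsf b}$. Taking $y^\circ=0$ and summing over an orthonormal basis gives $\|\hat{\mathsf d}\|_p\lesssim\bar{\mathsf d}$. By (8) and Lemma 2, (16) then holds in the data phase too. The same argument gives $\|\xi_t\|_p\lesssim\bar{\mathsf C}^{1/2}$ at all times.

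By the Cauchy estimates, these bounds on $\xi_t$ also hold for
$$zP^\top R^2Qy,\qquad z^2P^\top R^3Qy,\qquad \bar zP^\top R_1R_2Qy .$$

**Step 3: the mean.** Let $\mathsf S$ be $\bar{\mathsf C}_{net}$ in the network phase and $\bar{\mathsf C}$ in the data phase. Lemma 4 and Step 2 give
$$\|\mathbb E_t(\xi'-\xi)\|_2\lesssim\mathsf S^{1/2}N^{-2}+\bar{\mathsf m}_t^{1/2}N^{-3/2}.$$
By part 3 of Lemma 4, one step therefore changes $\mathbb E\langle\xi_t(\lambda_1),\xi_t(\lambda_2)\rangle$ by
$$\frac{z_1z_2}{N_1N_2}\,\mathbb E\big[\mathcal J_t(P)\mathcal J_t(Qy)\big]+O\Big(\frac{\mathsf S}{N^2}+\frac{(\mathsf S\bar{\mathsf m}_t)^{1/2}}{N^{3/2}}+\frac{\bar{\mathsf m}_t}N\Big). \tag{17}$$
Over a phase the errors sum to $O(\varepsilon\mathsf S)$, because $\sum\bar{\mathsf m}_t\le\mathsf S$, $\sum N^{-2}\le\varepsilon$ and $1/N\le\varepsilon$.

By Lemma 5, we may replace both factors $\mathcal J_t$ in (17) by their leading terms, at a cost $O(\varepsilon\bar{\mathsf m}_t)$. The cross terms are controlled by $\mathbb E^\circ e_t$, and the product of the two errors by Cauchy–Schwarz. By (5), replacing one denominator $z_1-z_2$ by $z_1'-z_2'$ has the same cost.

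In the network phase the main term is now $\mathsf m_t$. That phase thus ends with mean $\mathsf C_{net}+O(\varepsilon\bar{\mathsf C}_{net})$. In particular,
$$\mathbb E\hat{\mathsf d}=\mathsf d+O(\varepsilon\bar{\mathsf d}),\qquad \mathbb E\hat{\mathsf b}=\mathsf b+O(\varepsilon\bar{\mathsf b}). \tag{18}$$
By (8), the data phase adds $\mathbb E[\hat{\mathsf d}\hat{\mathsf b}]/(n-\mathsf d)+O(\varepsilon\bar{\mathsf C})$.

**Step 4: decoupling.** Given (18), it remains to show that
$$\frac{|\mathbb E[\hat{\mathsf d}\hat{\mathsf b}]-\mathbb E\hat{\mathsf d}\,\mathbb E\hat{\mathsf b}|}{n-\bar{\mathsf d}}\lesssim\varepsilon\bar{\mathsf C}.$$
By (14) and Step 2, $\|\hat{\mathsf d}-\mathsf d\|_2\lesssim\min(1,\bar{\mathsf d})$. If $y^\circ=y$, the claim follows from $\|\hat{\mathsf b}\|_2\lesssim\bar{\mathsf b}\le\bar{\mathsf C}$ and $(n-\bar{\mathsf d})^{-1}\le\varepsilon$.

If $y^\circ=0$, write
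$$\hat{\mathsf b}=\|y\|^2-y^\top\widehat H_1y-y^\top\widehat H_2y+\langle\widehat H_1y,\widehat H_2y\rangle .$$
The last term has $L^2$ norm $\lesssim\bar{\mathsf C}$ and is handled as before. For the linear terms, use Lemma 4 in the network phase with $U=W=Py$. There
$$\bar z_t\bar{\mathsf J}_t^Q=\frac{\nu_t}{\nu_0}\,y^\top\bar H(I-\bar H)y\le(\bar{\mathsf C}\,\bar{\mathsf b})^{1/2}.$$
So (10) gives $\|y^\top\widehat Hy-y^\top Hy\|_2\lesssim(\varepsilon\bar{\mathsf C}\bar{\mathsf b})^{1/2}$. The contribution of these terms is
$$\lesssim\frac{\bar{\mathsf d}^{1/2}(\varepsilon\bar{\mathsf C}\bar{\mathsf b})^{1/2}}{n-\bar{\mathsf d}}\le\varepsilon(\bar{\mathsf C}\,\bar u\bar{\mathsf b})^{1/2}\le\varepsilon\bar{\mathsf C}.$$
This proves the claims about $\xi$.

**Step 5: the variance.** At the final time, Lemma 5 gives $\mathcal J=\hat{\mathsf d}/(n-\mathsf d)+e$, with $\|e\|_p\lesssim\sqrt\varepsilon\,\bar u$ and $|\mathbb Ee|\lesssim\varepsilon\bar u$. With Step 2 and (18), this gives the moment bound and the mean of $\mathcal J$.

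Finally, $\|Zy\|^2/n-\|y\|^2$ is centred and independent of $\hat{\mathsf d}$. Its $L^2$ norm is $\sqrt{2/n}\,\|y\|^2\le\sqrt{2\varepsilon}\,\|y\|^2$. Applying Cauchy–Schwarz to its product with $e$ proves the last claim. ∎

## C Proof of Theorem 1 and Corollaries

### C.1 Proof of Theorem 1

Choose an integer $q$ at least as large as the exponents hidden in Proposition 3 at order $p=4$ and in the bounds following (3). Integrate Proposition 3 against $\mu\otimes\mu$. Apply it conditionally with $y=y^\circ=y_\Gamma$, and with $y=y_\Delta$, $y^\circ=0$. All main terms and error bounds are quadratic forms in $y$. Averaging over $y$ therefore produces the traces in Definition 2.

Insert the results into Lemma 1. Since $\alpha_n=\tilde p(1+O(1/n))$, $n\beta_n=p_1p_2(1+O(1/n))$ and $1/n\le\varepsilon$, the three bounds follow.

For the restricted version, condition on $y$ and apply Cauchy–Schwarz on $\Omega^c$, using the moment bounds of Proposition 3. The discarded part of each term is at most $C\|\mu\|_q^2\,\mathbb P(\Omega^c)^{1/2}$ times its barred value. ∎

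### C.2 Proof of Proposition 1

Rescale so that $\lambda_0=1$, and let $q'=2q+2$. Suppose $\varrho$ is real, smooth and supported in $[-1,\infty)$, with $\varrho(0)=1$ and $|\partial^j\varrho(s)|\le A(1+|s|)^{-q'}$ for $j\le q'$. Take an even smooth cutoff $\chi_0$, supported in $[-1,1]$ and equal to one near zero, and set
$$\tilde\varrho(a+ib)=\chi_0(b)\sum_{j<q'}\partial^j\varrho(a)\frac{(ib)^j}{j!},\qquad F=\tfrac12(\partial_a+i\partial_b)\tilde\varrho .$$
Then $|F|\le C_qA|b|^{q'-1}(1+|a|)^{-q'}$. The Helffer–Sjöstrand formula $\varrho(s)=\frac1\pi\int F(-\lambda)(s+\lambda)^{-1}d^2\lambda$ gives
$$\frac{1-\varrho(s)}s=\frac1\pi\int\frac{F(-\lambda)}{\lambda\,(s+\lambda)}\,d^2\lambda .$$
For $-\lambda=a+ib$ with $|b|\le1$, we have $[\lambda]\le C(1+|a|)^2/|b|$. So this is a filter with $\|\mu\|_q\le C_qA$. It remains to check the residual $\varrho=1-s\varphi$ of each algorithm.

*Gradient flow.* Take $e^{-s}$, cut off smoothly on $[-1,0]$.

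*Gradient descent.* The residual is $\prod_j(1-\eta_js)$, with $\sum_j\eta_j=1$. Let $s_*=1/\max_j\eta_j\ge1$. Since $|1-x|\le1-x/3$ on $[0,3/2]$, the residual is bounded by $e^{2-s/3}$ on the disc of radius $2$ around any $s\in[0,3s_*/2]$. Cauchy's formula bounds its derivatives on $[-1,3s_*/2]$. Multiply by a $[0,1]$-valued cutoff supported there, equal to one on $[0,s_*]$, with uniformly bounded derivatives. The estimator is unchanged on $\Omega$. The resulting filter satisfies $s\varphi(s)\ge1-e^{-s/3}\ge s/(3(s+1))$.

*Momentum.* After $J$ steps of size $1/J$, the residual is the first coordinate of $A(s/J)^J(1,1)^\top$, where
$$A(x)=\begin{pmatrix}1+\beta-x&-\beta\\1&0\end{pmatrix}.$$
For $0<x\le3/2$, both eigenvalues lie in the open unit disc. Near $x=0$ they are simple and equal $1-x/(1-\beta)+O(x^2)$ and $\beta+O(x)$. By compactness, $\|A(x)^j\|\le C_\beta e^{-c_\beta jx}$ on $[0,3/2]$. Expanding the product gives $\|A(x+h)^J\|\le C_\beta'e^{-c_\beta Jx}$ for complex $|h|\le2/J$. We conclude as for gradient descent.

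*Part 3.* Define $K_{L+1}$ by the recursion of Appendix B.2, so that $\operatorname{tr}\widehat C=\operatorname{tr}K_{L+1}$. Given the earlier stages, $\operatorname{tr}K_\ell/\operatorname{tr}K_{\ell-1}$ has mean one and $L^4$ deviation at most $Cm_\ell^{-1/2}$. By (9), $\|\operatorname{tr}\widehat C/\operatorname{tr}\Sigma-1\|_4\le C\sqrt{\varepsilon_0}$. On $\Omega^c$ we have $\operatorname{tr}\widehat C>2\operatorname{tr}\Sigma$, and Markov's inequality applies. ∎

### C.3 Proof of Corollary 1 and Proposition 2

On the diagonal, $\omega=\theta-\kappa\,\partial\theta/\partial\kappa$. At $\lambda_0$ we have $\partial\log\kappa/\partial\log\theta=1+\nu_0\varepsilon_{net}$. This gives $\bar\omega$, and (3) gives $\bar u$. At fixed $\bar\theta$, each of $\bar\omega,\bar\Phi,\bar\Psi,\bar u$ is nondecreasing in $\varepsilon_{net}$. This proves Corollary 1.

In Proposition 2, $\zeta^\star=\mathbb E(\mathcal X/(\mathcal X+\lambda_0))^2$, where $\mathcal X$ is a product of independent variables $\chi^2_{m_\ell}/m_\ell$, $1\le\ell\le L+1$. By monotone convergence,
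$$\lambda_0^2\zeta^\star\to\prod_{\ell=1}^{L+1}(1+2/m_\ell).$$
Put $b=\sum_{\ell=1}^L1/m_\ell$. As $\lambda_0\to\infty$, we have $\bar D\to0$, $\bar\theta/\lambda_0\to1$, $\bar\omega\to b$ and $\bar\Psi\to1$. Hence $\lambda_0^2\bar\zeta\to(1+b)(1+1/n)$. The ratio of the two limits is at least
$$\Big(1+\frac b{1+b}\Big)\Big(1+\frac1{n+1}\Big)\ge1+\frac{\varepsilon_0}{1+\varepsilon_0}.\qquad ∎$$

### C.4 Proof of Corollary 2

A CBF tending to $1$ at $+\infty$ has the form $\int\frac\lambda{s+\lambda}\pi(ds)$ with $\pi$ a probability measure. Applying this to $\kappa/(s+\kappa)$ shows that $s/(s+\kappa)$ is a mixture of the functions $\tilde s/(\tilde s+\lambda)$. The hypothesis on $\varphi$ then gives
$$\int\frac s{s+\kappa}\,d\mu\ge c_0\,\frac s{s+\bar\kappa}.$$
Likewise, each eigenvalue of $H$ is a mixture of the functions $s/(s+\kappa)$. By (3), the corresponding eigenvalue of $\Phi$ is the same mixture of $s^2/((s+\kappa_1)(s+\kappa_2))$. Therefore $\iint\Phi\succeq c_0^2\bar\Phi$.

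The same representation shows that $\kappa-\lambda=\kappa D/n$ is a CBF of $\lambda$. It is bounded by $\operatorname{tr}\Sigma/n$ on the positive axis, so it has no linear term. Thus $u=\int\frac{s\,\rho(ds)}{(s+\lambda_1)(s+\lambda_2)}$ for some $\rho\ge0$, and $\iint u\ge c_0^2\bar u$.

Both $u$ and $\omega$ are positive mixtures of kernels $f(\lambda_1)f(\lambda_2)$, with $f$ analytic and real on the positive axis. So are the eigenvalues of $\omega\Sigma\mathsf T^{-1}$ and of $u\Psi$. Each such kernel integrates to $(\int f\,d\mu)^2\ge0$, by the symmetry of $\mu$. Hence
$$\zeta\ge c_0^2\big(\tilde p\operatorname{tr}\Delta\Sigma\bar\Phi+p_1p_2c^2\bar u\big).$$
This implies the stated lower bound. Since $\bar\Psi\preceq I$ and $\tilde p\le p_2$, it also gives $\bar\zeta\le2\zeta/(c_0^2p_1)$. Theorem 1 completes the proof. ∎

### C.5 Proof of Corollary 3

Comparing sums with integrals gives $\bar D\asymp\operatorname{tr}\bar H^2\asymp\bar\theta^{-1/a}$. Equation (1) then gives the formula for $T$. Also $\varepsilon\asymp L/m+1/n$.

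Since $\bar H^2\preceq\bar\Phi\preceq\bar H$, we have $\bar u\asymp\bar D/n$. Using $\bar\Psi\preceq I-\bar H$ and $\tilde p\le2p_2^2$,
$$\bar B+\bar V+\bar\zeta\le C\big(\bar D^{1-a}+\bar D/n+p_2^2c^2\big).$$
The bounds following (3) give the same upper bound for $B+V+\zeta$.

For the lower bound, Appendix C.4 gives $V\ge\bar u$. Keeping only the top eigenvalue, it gives $\zeta\ge p_2^2c^2/(4\operatorname{tr}\Sigma)$. Its positivity argument also gives
$$B\ge\operatorname{tr}\Sigma\Big(\int(I-H)\,d\mu\Big)^2 .$$

Consider an eigenvalue $\varsigma\le\bar\theta$ of $\Sigma$, and write $\theta/(\varsigma+\theta)=\int\frac\lambda{s+\lambda}\pi(ds)$. At $\lambda_0=1/T$ this is at least $1/2$, so $\pi(\{Ts\le3\})\ge1/3$. The corresponding eigenvalue of $I-\int H\,d\mu$ is
$$\int(1-s\varphi(s))\,\pi(ds)=\int e^{-Ts}\pi(ds)\ge e^{-3}/3 .$$
The measure $\mu$ has total mass $\lim_{s\to\infty}s\varphi(s)=1$, so $I-\int H\,d\mu=\int(I-H)\,d\mu$. Hence $B$ is at least a constant times $\sum_{\varsigma\le\bar\theta}\varsigma\asymp\bar D^{1-a}$.

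Thus $B+V+\zeta$ has the stated order and is at least a constant times $\bar B+\bar V+\bar\zeta$. Theorem 1 gives the relative error. ∎
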